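# THE WORST-CASE EXPECTATION OF A DIFFUSION AT A RANDOM TIME: MONTE CARLO RATE AND LIMIT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the largest expected value of a process at a random time, when the laws of the process and of the time are given but their dependence is not. The process is a function of a diffusion with additive noise, with globally Lipschitz coefficients and volatility bounded away from zero. We prove that the direct Monte Carlo estimator based on $n$ paths has error $O(n^{-1/2})$, uniformly over all laws of the time. The rescaled error is asymptotically normal, but it is centered if and only if the law of the time is singular. We identify the limiting bias and remove it at no cost in asymptotic variance.

## 1 INTRODUCTION

Let $X=(X_t)_{0\le t\le 1}$ be a continuous process with law $\mu$, and let $Y\in[0,1]$ be a random time with law $\nu$. Writing $\Pi(\mu,\nu)$ for the set of couplings of these laws, we wish to compute

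$$V=\max\{\mathbb E_\pi[X_Y]:\pi\in\Pi(\mu,\nu)\}. \tag{1}$$

The time need not be a stopping time, so (1) is an optimal transport problem with cost $-x_t$.

In risk analysis, $X$ is an exposure produced by a simulation model and $Y$ is a separately calibrated time of default or failure. Then $V$ is the sharp bound on the expected loss. Glasserman and Yang (2018) bound wrong-way counterparty risk in this way, by solving a linear program on simulated paths and finitely many default dates. For general costs, Blanchet, He, and Lam (2017) show that such estimators converge at rate $n^{-1/2}$ when one marginal has finite support, and they find the limit law. They ask for assumptions, useful in applications, that keep the rate from deteriorating when both marginals are continuous.

The statistical literature contains limit laws for finite and countable spaces (Sommerfeld and Munk 2018, Tameling et al. 2019) and for semidiscrete problems (del Barrio et al. 2024b). González-Sanz et al. (2026) give recent finite-sample bounds in the regularized semidiscrete case. For continuous Euclidean marginals there are central limit theorems (CLTs) around the mean of the estimator (del Barrio et al. 2024a), and for smoothed estimators (Manole et al. 2024).

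The results closest to ours use the complexity of the simpler marginal. Hundrieser, Klatt, Munk, and Staudt (2024) obtain limit laws when the dual functions form a Donsker class. For costs that are uniformly Hölder in a one-dimensional variable, Hundrieser, Staudt, and Munk (2024) obtain the rate $n^{-1/2}$ above exponent $1/2$, and $n^{-1/2}\log n$ at exponent $1/2$. Diffusion paths fall just short of that exponent. To our knowledge, neither the Monte Carlo rate nor the limit law was known for (1), even for Brownian motion and a uniform time.

We settle both questions for every $\nu$, when $X$ is a nondegenerate function of an additive-noise diffusion with Lipschitz coefficients (Assumption 1). The error is at most $Cn^{-1/2}$, with one constant for all $\nu$. In particular, the bound does not grow with the number of default dates. The limit law is normal with mean $-\int\kappa(\lambda_t)\sqrt{\rho(t)}\,dt$, where $\rho$ is the density of the absolutely continuous part of $\nu$ and $\kappa(\lambda_t)>0$ is determined by the volatility. Thus the bias is of the same order as the standard deviation whenever $\nu$ has a density. No regularity of $\nu$ or of the dual solution is assumed.

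The reason for the rate is that a diffusion path has near-ties for its maximum at every scale, and these correct sampling imbalances cheaply. We borrow several ideas. Dyadic corrections and subadditive constants come from geometric probability (Beardwood et al. 1959, Barthe and Bordenave 2013, Dereich et al. 2013). Local redrawing of Brownian paths is in the spirit of Corwin and Hammond (2014). The penalty in Lemma 1 resembles the offset complexity of Liang et al. (2015). The Bessel limit at the maximum of Brownian motion is due to Asmussen et al. (1995).

Section 2 defines the estimators, Section 3 states and proves the results, and Section 4 gives an example and the limitations.

## 2 ALGORITHMIC DESCRIPTION

Simulate independent paths $X^1,\dots,X^n$, with empirical law $\mu_n$. The direct estimator is

$$V_n=\max_{\pi\in\Pi(\mu_n,\nu)}\mathbb E_\pi[X_Y]=\min_{a\in\mathbb R^n}\Big\{\frac1n\sum_{i=1}^na_i+\int\max_i(X^i_t-a_i)\,\nu(dt)\Big\}. \tag{2}$$

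The second expression, obtained by duality, is a convex program in $n$ variables.

If $n$ is a multiple of four, we also split the same paths into four equal batches, compute (2) on each, and call the average $\bar V_n$. The corrected estimator is $\widehat V_n=2V_n-\bar V_n$.

## 3 CONVERGENCE ANALYSIS

**Assumption 1** We have $X_t=f(t,S_t)$, where
$$S_t=S_0+\int_0^tb(v,S_v)\,dv+\Sigma W_t .$$
Here $S_0\in\mathbb R^l$ and the matrix $\Sigma$ are fixed, and $W$ is a standard Brownian motion in $\mathbb R^k$. The functions $b$, $f$ and the state gradient $\nabla f$ are Lipschitz on $[0,1]\times\mathbb R^l$, and $|\Sigma^\top\nabla f|$ is bounded away from zero.

Write $\sigma_t=\Sigma^\top\nabla f(t,S_t)$. The assumption covers multifactor Ornstein–Uhlenbeck models with such payoffs $f$. By the Lamperti transform, it also covers time-homogeneous scalar diffusions whose volatility is bounded away from zero and whose coefficients are bounded with two bounded derivatives.

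By Kantorovich duality (Villani 2008, Theorem 5.10), there are an optimal pair $(X,\tau)$ and a lower semicontinuous, $\nu$-integrable function $\beta:[0,1]\to(-\infty,\infty]$ with the following property. If
$$\alpha(x)=\max_t\{x_t-\beta(t)\},$$
then $\tau$ attains $\alpha(X)$ almost surely, and $V=\mathbb E\alpha(X)+\int\beta\,d\nu$. Let $\lambda_t$ be the law of $|\sigma_\tau|$ given $\tau=t$.

The bias is described by a limiting assignment problem. Let $R$ be a two-sided three-dimensional Bessel process, so that $(R(v))_{v\ge0}$ and $(R(-v))_{v\ge 0}$ are independent and start at zero. Take a unit-rate Poisson process $(\theta_i)$ on $[0,M]$, marks $\varsigma_i$ with law $\lambda$, and copies $R_i$ of $R$, all independent. Define

$$p(M,K,\lambda)=\mathbb E\sup_{|u|\le K}\Big\{\sum_i\inf_{0\le v\le M}\big[\varsigma_iR_i(v-\theta_i)+u(v)\big]-\int_0^Mu\Big\},$$

$$\kappa_K(\lambda)=\inf_{M>0}\frac{p(M,K,\lambda)}{M},\qquad \kappa(\lambda)=\sup_{K>0}\kappa_K(\lambda),\qquad \kappa^*=\kappa(\delta_1).$$

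**Theorem 1** Under Assumption 1 there is a constant $C$, depending only on the model for $X$, such that for every law $\nu$ on $[0,1]$ and every $n$,
$$\big(\mathbb E(V_n-V)^2\big)^{1/2}\le Cn^{-1/2}.$$

**Theorem 2** Under Assumption 1, let $\nu$ be any law on $[0,1]$, let $\rho$ be the density of its absolutely continuous part, and put
$$\gamma=\int_0^1\kappa(\lambda_t)\sqrt{\rho(t)}\,dt.$$
Then, with a remainder that tends to zero in $L^1$,
$$\sqrt n\,(V_n-V)=\frac1{\sqrt n}\sum_{i=1}^n\big(\alpha(X^i)-\mathbb E\alpha(X)\big)-\gamma+o(1). \tag{3}$$
Consequently,
$$\sqrt n\,(V_n-V)\Rightarrow N(-\gamma,\operatorname{Var}\alpha(X)),\qquad \sqrt n\,(\widehat V_n-V)\Rightarrow N(0,\operatorname{Var}\alpha(X)).$$
Moreover, $\sqrt{\pi/8}\le\kappa^*<\infty$ and $\kappa^*\inf|\sigma|\le\kappa(\lambda_t)\le\kappa^*\sup|\sigma|$. Hence $\gamma=0$ if and only if $\nu$ is singular.

**Remark 1** If $|\sigma|$ is constant, then $\gamma=\kappa^*|\sigma|\int\sqrt\rho$, whatever the drift and the dimension of the state.

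### 3.1 Proof of Theorem 1

Unless stated otherwise, constants $C,c>0$ depend only on the model. We write $\|\cdot\|$ for the uniform norm, $\|\cdot\|_p$ for the $L^p$ norm, $\operatorname{osc}(x;I)$ for the oscillation of $x$ on $I\cap[0,1]$, and $u_B$ for the average of $u$ over $B$.

Define the *slack* $\Delta(x,t)=\alpha(x)+\beta(t)-x_t\ge0$. Let $D(\cdot,\cdot)$ be the minimal transport cost for $\Delta$, and let $D_n=D(\mu_n,\nu)$. Then

$$V_n-V=\frac1n\sum_i\big(\alpha(X^i)-\mathbb E\alpha(X)\big)-D_n. \tag{4}$$

If $\Delta(x,s)=\Delta(\tilde x,t)=0$, then for all $v$,

$$\beta(v)\ge\beta(s)-|x_v-x_s|,\qquad \Delta(x,t)\le|x_t-x_s|+|\tilde x_t-\tilde x_s|. \tag{5}$$

Let $Q$ be the quantile function of $\nu$. Write $\tau=Q(U)$ with $U$ uniform on $(0,1)$, and let $(X^i,U_i)$ be independent copies of $(X,U)$. For a bounded Borel function $u$ on $(0,1)$, set
$$u^\Delta(x)=\inf_z\{\Delta(x,Q(z))+u(z)\},\qquad G_n(u)=\frac1n\sum_iu^\Delta(X^i)-\int_0^1u,$$
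$$g_u=u(U)-u^\Delta(X)\ge0,\qquad\Gamma(u)=\mathbb Eg_u .$$
Duality gives $D_n=\sup_uG_n(u)$. By definition,

$$u(U)-u(z)\le g_u+\Delta(X,Q(z))\quad\text{for all }z. \tag{6}$$

Our first lemma lets us subtract a multiple of $\Gamma$ from $G_n$.

**Lemma 1** Let $D_n^w=\sup_u\{G_n(u)-w\Gamma(u)\}$ and $d_m=\sup_\nu(V-\mathbb EV_m)$. Then
$$(n+m)\,\mathbb ED_{n+m}\le n\,\mathbb ED_n^{m/n}+m\,d_m .$$

*Proof.* Put $w=m/n$. By duality, $D_n^w=D(\mu_n+w\mu,(1+w)\nu)$. Hence $D_n^w=D(\mu_n,\nu')+wD(\mu,\nu'')$ for some laws with $\nu'+w\nu''=(1+w)\nu$. Couple the first $n$ paths with $\nu'$ and the other $m$ with $\nu''$. Given the first $n$ paths, the second coupling has expected optimal cost at most $D(\mu,\nu'')+d_m$. □

We next describe local changes of the path. An *$r$-interval* is an interval $I=[jr,(j+1)r)$, with $j$ an integer, that meets $[0,1]$. Let $J=[a,a']$ be the concentric interval of length $3r$, intersected with $[0,1]$. Call $I$ *interior* if $|J|=3r$. For $r\le1$ put
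$$\xi_I=\operatorname{osc}(W;J)/\sqrt r,\qquad\Theta_I=1+\xi_I+r^{1/4}\|W\|.$$
Assumption 1 and Gronwall's inequality give, for $s,v\in J$,

$$|X_v-X_s|\le C\Theta_I\sqrt r,\qquad|X_v-X_s-\sigma_s\cdot(W_v-W_s)|\le C\Theta_I^2r^{3/4}. \tag{7}$$

If $X'$ is driven by a noise $W'$ with the same increments as $W$ outside $J$, they also give

$$\|X'-X\|\le C\|W'-W\|,\qquad|X'-X|\le C\big(|W'_{a'}-W_{a'}|+r\|W'-W\|\big)\text{ off }J. \tag{8}$$

Let $I$ be interior, and obtain $W'$ by redrawing the increments on $J$ independently. Let $y$ be an absolutely continuous function vanishing at $a$ and $a'$, and let $d$ be a function with $0<d\le2\sqrt r$. Say that $W'$ *follows $y$ within $d$* if
$$\big|W'_v-W_a-y(v)\sigma_a/|\sigma_a|^2\big|\le d(v)/|\sigma_a|\quad\text{on }J.$$
By the Cameron–Martin formula and symmetry, this has conditional probability at least

$$\exp\Big(-C\int_J\dot y^2\Big)\,\mathbb P\big(|W_v-W_a|\le c\,d(v)\text{ on }J\big). \tag{9}$$

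If $\Theta_I\le K$ and $|y|\le K'\sqrt r$ with $K\le K'\le1/r$, it implies

$$|X'_v-X_a-y(v)|\le d(v)+CK'^2r^{3/4}\text{ on }J,\qquad|X'-X|\le CK\sqrt r\text{ off }J. \tag{10}$$

The *trapezoid of height $H$* equals $H$ on $I$ and decreases linearly to zero at $a$ and $a'$. Call $I$ *$L$-near* if $\Delta(X,t)\le L\sqrt r$ for some $t\in I$.

**Lemma 2** The following hold uniformly in $\nu$ and $r\le1$.

(a) For $L\ge1$, the expected number $N(r,L)$ of $L$-near $r$-intervals is at most $CL^2$.

(b) For every $p\ge 1$, $\sum_I\mathbb E[\Theta_I^p;\,I\text{ is 1-near}]\le C_p$. In particular, $\|\operatorname{osc}(X;[\tau-r,\tau+r])\|_p\le C_p\sqrt r$.

(c) Extend $X$ by constants outside $[0,1]$. As $h\to0$, the processes $\hat X_h(v)=(X_\tau-X_{\tau+hv})/\sqrt h$ are asymptotically equicontinuous in probability on bounded sets.

*Proof.* Let $z\ge1$, and let $E_I\subset\{\xi_I\le z\}$ depend only on the increments of $W$ on $J$. Redraw those increments. With probability at least $c$, the new ones have oscillation at most $\sqrt r$. In that case, on $E_I$, (8) shows that if $I$ is 1-near for $X$ then it is $Cz$-near for $X'$. Since $X'$ is independent of $E_I$,

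$$\mathbb P(I\text{ is 1-near},E_I)\le C\,\mathbb P(E_I)\,\mathbb P(I\text{ is }Cz\text{-near}). \tag{11}$$

Next let $I$ be interior and 1-near, with $\Theta_I\le K$. Suppose $W'$ follows the trapezoid of height $C_0K\sqrt r$ within $\sqrt r$, where $C_0$ is a large constant. If $r\le r_0(K)$, then (10) puts every maximizer of $X'-\beta$ in $J$. By (9) this has conditional probability at least $p_K>0$. As $\sum_I\mathbb P(\tau\in J)\le4$, we obtain
$$\sum_I\mathbb P(I\text{ is 1-near},\ \Theta_I\le K)\le C_K.$$
The bound is trivial for $r>r_0(K)$, and the non-interior intervals add at most three.

Grouping consecutive intervals gives $N(r,L)\le\lceil L^2\rceil N(\lceil L^2\rceil r,1)$. Let $A=\sup_{r'\ge r}N(r',1)$, which is finite. The event $r^{1/4}\|W\|>1$ has probability smaller than any power of $r$. Applying (11) to the events $\{z<\xi_I\le z+1\}$ therefore gives
$$A\le C_K+A\sum_{z\ge K-2}Cz^2e^{-cz^2}.$$
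For a large integer $K$ the sum is below $1/2$, which proves (a).

Part (b) follows from (a), (11), Gaussian tails and (7). For (c), apply (11) to the event that $\xi_I\le z$ and the rescaled increments violate a given modulus of continuity. Then use (b) and (7). □

Fix $m=2^{-i}$, and let $B$ be the dyadic interval of length $m$ containing $U$. Let $\ell$ be the diameter of $Q(B)$, and let $\omega=\operatorname{osc}(X;Q(B))$. The diameters sum to at most one, so $\mathbb P(\ell>ym)\le1/y$. For $y\ge1$, Lemma 2(b) and Hölder's inequality give
$$\mathbb E[\omega^{3/2};\,ym<\ell\le2ym]\le C(ym)^{3/4}y^{-7/8}.$$
Let $(\tilde X,\tilde U)$ be a conditionally independent copy of $(X,U)$ given $B$. Summing over dyadic $y$ and using (5), we obtain

$$\|\omega\|_{3/2}+\|\Delta(X,Q(\tilde U))\|_{3/2}\le C\sqrt m. \tag{12}$$

Put $O_m(u)=\mathbb E|u(U)-u(\tilde U)|$. By (6) and (12), $O_m(u)\le C\sqrt m+2\Gamma(u)$. Used at every scale, this bound would lose a logarithm. Near-ties improve it.

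**Lemma 3** (a) For $1\le q\le1+\log_2(1/m)$ and all $u$,
$$O_m(u)\le C\sqrt m\,q^{-3}+C2^{q/4}\,\Gamma(u).$$
(b) For fixed $\nu$, $m$ and $\delta>0$, there is $C'$ such that $O_m(u)\le\delta+C'\Gamma(u)$ for all $u$.

*Proof.* Write $s=Q(U)$ and $t=Q(\tilde U)$. By symmetry it suffices to bound the positive part of $u(U)-u(\tilde U)$. For a third copy $(X',U')$, with corresponding $\tau'$ and $g'_u$, two uses of (6) give

$$u(U)-u(\tilde U)\le g_u+g'_u+\Delta(X,\tau')+\Delta(X',t). \tag{13}$$

(a) We may assume that $q$ exceeds a large constant. Set $r=q^9m$, $\eta=q^{-7}m$ and $K=q^{1/4}$. Call $(X,\tau)$ *tame* if $\Theta_I\le K$ for the $r$-interval $I\ni\tau$, and $\operatorname{osc}(X;[\tau-x,\tau+x])\le K\sqrt x$ for all $x\in[\eta,2r]$. By Lemma 2(b), tameness fails with probability at most $Cq^{-9}$.

Let $I$ be the $r$-interval containing $s$. Each of the following events has probability at most $Cq^{-9}$:

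- One of $(X,s)$ and $(\tilde X,t)$ is not tame.
- $I$ is an interval with $\mathbb P(\tau\in I,\text{ tame})<\nu(I)/2$.
- $Q(B)\not\subset I$. This holds for at most $1/r$ intervals $B$.
- $Q(B)\subset I$, $I$ is not interior, and $\ell>\eta$. This holds for at most $3r/\eta$ intervals $B$.

On these events we use (6). By (12) and Hölder's inequality, the slack contributes at most $C\sqrt m\,q^{-3}$. In the remaining cases with $\ell\le\eta$ we also use (6), and the slack is at most $2K\sqrt\eta\le2\sqrt m\,q^{-3}$.

In all other cases, $s$ and $t$ lie in an interior interval $I$. Let $d_s(v)=(|v-s|\vee\eta)^{1/2}$, and define $d_t$ likewise. By (5), $\beta\ge\beta(s)-Kd_s$ and $\beta\ge\beta(t)-Kd_t$ on $J$. For a large constant $C_1$, set $H=(C_1-1)K\sqrt r$ and
$$y=\Big[H+\max\big\{-C_1Kd_s,\ \beta(t)-\beta(s)-C_1K(d_t+\sqrt\eta)\big\}\Big]_+ .$$
This function vanishes at the ends of $J$, and $\int\dot y^2\le CK^2\log(r/\eta)$.

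Start from an independent tame pair $(X'',\tau'')$ with $\tau''\in I$, and redraw its noise on $J$ to obtain $X'$. Require the new noise to follow $y$ within $d=d_s\wedge d_t$. We can divide $J$ into $O(\log(r/\eta))$ pieces, on each of which $d^2$ is comparable to the length. By the Markov property, the second factor in (9) is then at least $(\eta/r)^C$. So (9) is at least $e^{-C\sqrt q\log q}\ge c2^{-q/4}$.

For large $q$, the error on $J$ in (10) is at most $2d$. Hence $Z_v=X'_v-\beta(v)-(X''_a+H-\beta(s))$ satisfies
$$Z_s\ge-(C_1K+2)\sqrt\eta,\qquad Z_t\ge-(2C_1K+2)\sqrt\eta.$$
There are three upper bounds on $Z_v$.

- Where $y>0$ and the first term attains the maximum, $Z_v\le-((C_1-1)K-2)\,d_s(v)$.
- Where $y>0$ and the second term does, $Z_v\le-((2C_1-1)K-2)\sqrt\eta$.
- Everywhere else in $[0,1]$, $Z_v\le-H+CK\sqrt r$, with $C$ independent of $C_1$. Off $J$ this uses $\alpha(X'')\le X''_a-\beta(s)+CK\sqrt r$.

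Thus every maximizer of $Z$ is within $4\eta$ of $s$, and $\Delta(X',t)\le CK\sqrt\eta$. Also $\operatorname{osc}(X';[s-4\eta,s+4\eta])\le CK\sqrt\eta$, so (5) gives $\Delta(X,\tau')\le CK\sqrt\eta$.

We have found an event for $X'$, of probability at least $c2^{-q/4}\nu(I)$, on which $\tau'\in J$ and both slacks in (13) are at most $C\sqrt m\,q^{-3}$. Averaging (13) over this event replaces $g'_u$ by at most $C2^{q/4}\mathbb E[g_u;\tau\in J]/\nu(I)$. Integration over $s$ proves (a).

(b) The support of $\mu$ contains every continuous path starting at $X_0$. Indeed, for a smooth such path $y$, use the driving function $\dot w=L\sigma_t(y_t-X_t)/|\sigma_t|^2$. Then $|y_t-X_t|\le C_y(1+\sup_{v\le t}|S_v|)/L$, and Gronwall's inequality bounds $S$ uniformly in $L$. The claim follows because $X$ depends continuously on $W$.

Now let $y=\max\{X-\alpha(X),\tilde X-\alpha(\tilde X)-\delta\}$, shifted to start at $X_0$. Then $\Delta(y,\cdot)=\min\{\Delta(X,\cdot),\Delta(\tilde X,\cdot)+\delta\}$. If $\|X'-y\|<\delta/2$, it follows that $\Delta(X,\tau')<\delta$ and $\Delta(X',t)\le2\delta$. This event has conditional probability $P(X,\tilde X)>0$.

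Average (13) over it when $P\ge p_0$, and use (6) otherwise. For small $p_0$, the slack in the second case contributes at most $\delta$. Since $\delta$ is arbitrary, (b) follows. □

We now correct the sample one scale at a time. Let $h=2^{-j_n}$ satisfy $1\le nh<2$. A dyadic interval $B\subset(0,1)$ has *level* $j$ if $|B|=2^jh$. Put $\varphi_B=\#\{i:U_i\in B\}/(n|B|)$.

Fix a level $j_0\le j_n$, and call its intervals *tiles*. Starting from $(0,1)$, split an interval $B$ of level $j>j_0$ if its children $B'$ satisfy $|\varphi_{B'}-\varphi_B|\le j2^{-j/2}$. Call the intervals at which this procedure stops *leaves*.

Let $\varphi$ equal $\varphi_B$ on each leaf $B$. Let $m_j$ be the largest value of $|\varphi_{B'}-\varphi_B|$ among the splits made at level $j$, or zero if there are none. Summing over the splits gives

$$\int u\,(\varphi-1)\le\sum_{j>j_0}m_jO_{2^jh}(u). \tag{14}$$

Let $L_i$ and $T_i$ be the leaf and the tile containing $U_i$. Write $\bar\Delta_i(B)$ for the average of $\Delta(X^i,Q(z))$ over $z\in B$.

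**Lemma 4** Let $w>0$, and let $j_0$ be large enough in terms of $w$. There is a random variable $Z_n\ge0$ with $\mathbb EZ_n\le C\sqrt h$ such that, for all $u$,
$$\frac1n\sum_{i:L_i\ne T_i}\bar\Delta_i(L_i)+\sum_{j>j_0}m_jO_{2^jh}(u)\le Z_n+w\Gamma(u).$$
For fixed $\nu$, it can be chosen with $\limsup_n\mathbb EZ_n/\sqrt h\le C/j_0$.

*Proof.* By Bernstein's inequality, given $(X^i,U_i)$, the leaf $L_i$ has level $j>j_0$ with probability at most $Ce^{-cj^2}$. By (12), the first sum has mean at most $C\sqrt h\sum_{j>j_0}2^{j/2}e^{-cj^2}\le C\sqrt h/j_0$.

Let $q_j=\min\{j,1+j_n-j\}$. We have $m_j\le j2^{-j/2}$. Together with Bernstein's inequality and a union bound over level $j$, this gives $\mathbb Em_j\le Cq_j2^{-j/2}$.

Apply Lemma 3(a) with $q=q_j$. The coefficient of $\Gamma(u)$ is at most $C\sum_{j>j_0}j2^{-j/4}\le w/2$. The other terms have total mean at most $C\sqrt h\sum_jq_j^{-2}\le C\sqrt h$.

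For fixed $\nu$, use Lemma 3(b) at the $j_0$ coarsest levels, with $\delta$ small in terms of $j_0$. There the deterministic bound on $m_j$ tends to zero, so the additional coefficient of $\Gamma(u)$ is eventually below $w/2$. Over the remaining levels, $\sum q_j^{-2}\le C/j_0$. □

*Proof of Theorem 1.* We have $u^\Delta(X^i)\le\bar\Delta_i(L_i)+u_{L_i}$. Hence (14) and Lemma 4 give

$$G_n(u)\le\frac1n\sum_i\bar\Delta_i(T_i)+Z_n+w\Gamma(u). \tag{15}$$

Take $w=1$. By (12), $\mathbb ED_n^1\le Cn^{-1/2}$ for all $\nu$, the case $j_n<j_0$ being trivial. Lemma 1 now gives
$$\sqrt{2n}\,d_{2n}\le C+2^{-1/2}\sqrt n\,d_n .$$
Moreover, $d_1\le2\mathbb E\|X\|$, and $d_n$ is nonincreasing by convexity of $D$ and exchangeability. Thus $d_n\le Cn^{-1/2}$, while $V-\mathbb EV_n\ge0$ by (4).

Finally, replacing one path $x$ by $x'$ changes $V_n$ by at most $\|x-x'\|/n$. The Efron–Stein inequality gives $\operatorname{Var}V_n\le C/n$. □

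### 3.2 Proof of Theorem 2

Fix $\nu$. By (4), we must show that $\sqrt nD_n\to\gamma$ in $L^1$. We start with the limiting problem. Write $a\lambda$ for the law of $a\varsigma$ when $\varsigma\sim\lambda$.

**Lemma 5** The function $p$ is nondecreasing in $K$ and in the marks, $\kappa(a\lambda)=a\kappa(\lambda)$ for $a>0$, and $\kappa^*\ge\sqrt{\pi/8}$. If the marks are at least $\varsigma_0>0$, then

$$p(M,K,\lambda)/M\le\kappa_K(\lambda)+CK^2/(\varsigma_0\sqrt M). \tag{16}$$

*Proof.* Monotonicity and homogeneity are immediate. Restricting each infimum to a subinterval shows that $p$ is subadditive in $M$. Hence $p(M,K,\lambda)/M\to\kappa_K(\lambda)$.

Conversely, concatenate nearly optimal functions $u$ on consecutive intervals of length $M$. The term of a point decreases by at most $2K$, and only if $\varsigma_iR_i(\cdot-\theta_i)\le2K$ somewhere outside its own interval. Since
$$\mathbb P\big(\inf_{v\ge d}R(v)\le y\big)\le y\,\mathbb E[1/R(d)]\le Cy/\sqrt d,$$
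averaging over the position of the point gives (16).

For unit marks, choose $u=-\min\{K,\min_iR_i(\cdot-\theta_i)\}$. Every infimum is then nonnegative. For each $v$, the number of $i$ with $R_i(v-\theta_i)\le y$ is Poisson with mean at most $2\int_0^\infty\mathbb P(R(t)\le y)\,dt=2y^2$. Therefore $\kappa^*\ge\int_0^\infty e^{-2y^2}dy=\sqrt{\pi/8}$. □

The next lemma says that near-ties far from $\tau$ are rare.

**Lemma 6** Fix $\delta>0$. Consider the event that some $t$ satisfies $|t-\tau|>2r$ and $\Delta(X,t)\le\epsilon\sqrt r$, with $t$ or $\tau$ in $[\delta,1-\delta]$. Its probability tends to zero as $r\to0$ and then $\epsilon\to0$. In particular, almost surely, a maximizer of $X-\beta$ in $(0,1)$ is the only maximizer.

*Proof.* For small $r$, the event implies that some interior $I$ satisfies
$$F_I=\Big\{I\text{ is 1-near},\ \big|\sup_I(X-\beta)-\sup_{J^c}(X-\beta)\big|\le\epsilon\sqrt r\Big\}.$$
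Let $y$ be the trapezoid of height $\sqrt r$. Write $W=W^\perp+\zeta y\,\sigma_a/|\sigma_a|$, where $\zeta\sim N(0,1/2)$ is independent of $W^\perp$. On $\{\Theta_I\le K\}$ we have $|\zeta|\le CK$.

By (7) and (8), changing $\zeta$ by a bounded amount $x$ changes $X$ by $|\sigma_a|x\sqrt r+o(\sqrt r)$ on $I$, and by $o(\sqrt r)$ off $J$. Given $W^\perp$, the values of $\zeta$ producing $F_I\cap\{\Theta_I\le K\}$ therefore form a set of diameter at most $C\epsilon+o(1)$. If that set is nonempty, then $I$ is $CK$-near whenever $|\zeta|\le1$. By Lemma 2(a),
$$\sum_I\mathbb P(F_I,\ \Theta_I\le K)\le CK^2(\epsilon+o(1)).$$
Lemma 2(b) controls the terms with $\Theta_I>K$. □

We can now identify the local problem. Fix a power of two $M$, and call dyadic intervals of length $Mh$ *blocks*. Let $B(z)$ be the block containing $z$. If $B(U)$ has left endpoint $z_0$, define for $0<v<M$
$$\theta=\frac{U-z_0}h,\qquad\Psi(v)=\frac{X_\tau-X_{Q(z_0+hv)}}{\sqrt h},\qquad\hat\beta(v)=\frac{\beta(Q(z_0+hv))-\inf_{B(U)}\beta\circ Q}{\sqrt h}.$$
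The rescaled slack on the block is $\Psi+\hat\beta-\hat\beta(\theta)$.

**Proposition 7** As $h\to0$, $\mathbb E\hat\beta(\theta)\to0$. Moreover, in Lebesgue measure in $z$, the law of $(\theta,\Psi)$ given $U\in B(z)$ converges weakly, for the uniform norm, to the law of
$$\big(\theta,\ \sqrt{Q'(z)}\,\varsigma R(\cdot-\theta)\big).$$
In the limit, $\theta$ is uniform on $[0,M]$, $\varsigma\sim\lambda_{Q(z)}$, and $\theta,\varsigma,R$ are independent.

*Proof.* Let $\mathcal N$ be a Lebesgue-null Borel set that contains $0$ and $1$ and carries the singular part of $\nu$. Put $\Omega=\{\tau\notin\mathcal N\}$. Almost surely, $Q'(U)=1/\rho(\tau)$ on $\Omega$ and $Q'(U)=0$ off $\Omega$.

A *cutoff* is a continuous function $\psi$ with values in $[0,1]$ and compact support in $(0,1)$. Cutoffs approximate the indicator of $\mathcal N^c$ in $L^1(\nu)$.

*Step 1: on $\Omega$, $\tau$ is asymptotically a local maximizer of $X$ itself.* Let $d$ be a fixed real multiple of $h$. Extend $W$ to the real line. Let $X^d$ be driven by $W_{d+\cdot}-W_d$, with state $S^d$ and optimally coupled time $\tau^d$. Set $t'=\tau^d+d$.

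Since $\|X^d-X\|\to0$, Lemma 6 shows that $\tau^d\to\tau$ in probability on $\{0<\tau<1\}$, and that $\psi(\tau^d)-\psi(\tau)\to0$ for every cutoff. Translation of $\rho$ is continuous in $L^1$. Approximating by cutoffs therefore gives, for any uniformly bounded Borel functions $F_h$,

$$\mathbb E[F_h(\tau)-F_h(t');\Omega]\to0. \tag{17}$$

Let $\zeta(t)=X^d_{t-d}-X_t$. The term $\Sigma W_t$ cancels in $S^d_{t-d}-S_t$. By Gronwall's inequality, this difference and its time derivative are uniformly $O_P(\sqrt h)$. Up to $O_P(h)$, $\zeta(t)$ is its inner product with $\nabla f(t,S_t)$. Hence $\zeta(t)-\zeta(\tau)=o_P(\sqrt h)$ on $\Omega$ whenever $t\to\tau$ in probability.

Put $\beta_d(t)=\beta(t-d)-\beta(t)$. Optimality of $\tau$ and $\tau^d$ gives, on $\Omega$,

$$0\le\Delta(X^d,\tau-d)\le\beta_d(\tau)-\beta_d(t')+o_P(\sqrt h). \tag{18}$$

By (5) and Lemma 2(b), $\beta_d(\tau)\ge-O_P(\sqrt h)$ and $\beta_d(t')\le O_P(\sqrt h)$. By (17), both are therefore $O_P(\sqrt h)$ on $\Omega$. Now take $F_h=\arctan(\beta_d/\sqrt h)$ in (17). Together with (18), this forces $\beta_d(\tau)-\beta_d(t')=o_P(\sqrt h)$, and hence $\Delta(X^d,\tau-d)=o_P(\sqrt h)$. It follows that, for fixed $v$,
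$$X_{\tau+vh}-X_\tau\le\beta(\tau+vh-d)-\beta(\tau-d)+o_P(\sqrt h).$$

Sum this over $d=vh,2vh,\dots,Lvh$. The right side telescopes, and (5) gives
$$L(X_{\tau+vh}-X_\tau)\le|X_\tau-X_{\tau-Lvh}|+o_P(\sqrt h).$$
The first term on the right has mean at most $C\sqrt{L|v|h}$. Letting $L\to\infty$ and using Lemma 2(c), we obtain

$$\sup_{|t-\tau|\le Lh}(X_t-X_\tau)=o_P(\sqrt h)\quad\text{on }\Omega,\text{ for every fixed }L. \tag{19}$$

*Step 2: $\beta$ is locally flat.* Let $r=Lh$ with $L$ fixed, and let $I$ be the $r$-interval containing $\tau$. We claim that

$$\beta(\tau)-\inf_I\beta=o_P(\sqrt r)\quad\text{on }\Omega. \tag{20}$$

Suppose not. By Lemma 2(b) and (5), there are $\epsilon,\eta\in(0,1)$ and $K$ such that, along a sequence $r\to0$, the following event has probability bounded away from zero: $\Omega$ holds, $I$ is interior, $\Theta_I\le K$, and $\beta\ge\inf_I\beta+\epsilon\sqrt r$ on $I_0=[\tau-\eta r,\tau+\eta r]$.

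On this event redraw the noise on $J$. Let $y$ be the trapezoid of height $C_0K\sqrt r$ plus a symmetric tent of height $\epsilon\sqrt r/2$ over $I_0$. With conditional probability bounded away from zero, $W'$ follows $y$ within $\epsilon\sqrt r/16$. By (10), every maximizer $\tau'$ of $X'-\beta$ then lies in $J\setminus I_0$, and $X'_\tau-X'_{\tau'}\ge\epsilon\sqrt r/4$.

Sum over $I$, using the bounded overlap of the intervals $J$. We find $c_1>0$ such that, for every cutoff close enough to the indicator of $\mathcal N^c$,
$$\limsup_{r\to0}\mathbb E\Big[\psi(\tau);\ \sup_{|t-\tau|\le2r}(X_t-X_\tau)\ge\epsilon\sqrt r/4\Big]\ge c_1 .$$
By (19), the left side is at most $\int_{\mathcal N}\psi\,d\nu$, which can be made arbitrarily small. This proves (20).

On $\Omega$, the set $Q(B(U))$ lies in $I$ with high probability if $L$ is large. Off $\Omega$, its diameter is $o(h)$. By (20), (5) and Lemma 2(c), $\hat\beta(\theta)\to0$ in probability. Since $\hat\beta(\theta)\le\omega/\sqrt h$, (12) gives convergence in mean.

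*Step 3: the Bessel limit.* Let $F$ be a bounded Lipschitz function of a path on a bounded interval. Let $|k_h|\le1$ be constant on dyadic intervals of length $\epsilon h$, where $\epsilon$ is a fixed power of two. We claim that, with $R$ independent of everything else,

$$\mathbb E\big[k_h(U)\big(F(\hat X_h)-F(|\sigma_\tau|R)\big);\Omega\big]\to0. \tag{21}$$

Take $r=Lh$, and let $\delta_r\to0$ slowly. Let $\mathcal I$ consist of the interior $r$-intervals $I$ with two properties. First, $\nu(\cdot\mid I)$ is within $\delta_r$ of the uniform law in total variation. Second, $\beta\le\inf_I\beta+\delta_r\sqrt r$ on a set of $\nu(\cdot\mid I)$-measure at least $1-\delta_r$. By Lebesgue differentiation and (20), the events $\Omega$ and $\{\tau\in\bigcup\mathcal I\}$ differ with probability $o(1)$.

For $I=[s,s+r)\in\mathcal I$, set $\mathbf e=\sigma_s/|\sigma_s|$ and $Z(x)=\mathbf e\cdot(W_{s+rx}-W_s)/\sqrt r$ for $0\le x\le1$. Obtain $W^\circ$ from $W$ by replacing this component on $I$ with its linear interpolation. Given $W^\circ$, the process $Z$ is a Brownian bridge. Define $m_I\in[-\infty,\infty)$ by
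$$\sup_{I^c}(X^\circ-\beta)=X_s-\inf_I\beta+|\sigma_s|\sqrt r\,m_I ,$$
and let $E_I=\{\Theta_I^\circ\le K,\ m_I\le K\}$. This event is determined by $W^\circ$.

On $E_I$, the interval $I$ is $CK$-near with conditional probability at least $c$. Hence $\sum_I\mathbb P(E_I)\le CK^2$. Also, for small $r$, the conditions $\tau\in I$ and $\Theta_I\le cK$ imply $E_I$. By Lemma 2(b), restricting to the events $E_I$ therefore causes an error that vanishes as $K\to\infty$.

Condition on $W^\circ$ in $E_I$. By (7), (8) and the definition of $\mathcal I$, the suprema of $X-\beta$ over $I$ and over $I^c$ equal $\max Z+o_P(1)$ and $m_I+o_P(1)$ in the above normalization. The bridge has a unique maximizer $x^*$, and its maximum has a continuous law. Thus, uniformly and outside conditional probability $o(1)$:

- The event $\{\tau\in I\}$ coincides with $\{\max Z\ge m_I\}$.
- On that event, $\tau=s+rx^*+o(h)$ and $\hat X_h(v)=|\sigma_s|\sqrt L\,(Z(x^*)-Z(x^*+v/L))+o(1)$, for arguments in $[0,1]$.

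These errors sum to $o(1)$, since $\sum_I\mathbb P(E_I)$ is bounded. We may also replace $|\sigma_\tau|$ by $|\sigma_s|$, and $k_h(U)$ by $k_h(\nu[0,s+rx^*])$. The latter is allowed because $U$ is uniform and, on $\Omega$, the distribution function of $\nu$ is almost surely differentiable at $\tau$.

Given $W^\circ$, $x^*$ and $\max Z$, the two sides of $\max Z-Z$ are independent three-dimensional Bessel bridges starting at zero (Asmussen et al. 1995). Represent them as norms of Brownian bridges. Their magnifications then converge to $R$ as $L\to\infty$, uniformly when $x^*$ stays away from $0$ and $1$ and the endpoints stay bounded. The other values have small total weight, again because $\sum_I\mathbb P(E_I)\le CK^2$. Letting $h\to0$, then $L\to\infty$, and then $K\to\infty$ proves (21).

*Step 4: conclusion.* By differentiability of $Q$ at $U$ and Lemma 2(c),
$$\Psi(v)=\hat X_h\big(Q'(U)(v-\theta)\big)+o_P(1)$$
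uniformly in $v$. Off $\Omega$ this tends to zero.

In (21), choose $k_h$ to be the sign of the conditional expectation, given the dyadic interval of length $\epsilon h$ containing $U$. It follows that, on $\Omega$, the corresponding conditional laws of $\hat X_h$ and $|\sigma_\tau|R$ have the same limit in probability. By Lebesgue differentiation, the conditional law of $(|\sigma_\tau|,Q'(U))$ tends there to $\lambda_{Q(z)}\otimes\delta_{Q'(z)}$. The conditioning determines $\theta$ within $\epsilon$. Let $\epsilon\to0$ and use Brownian scaling. □

From now on we work along an arbitrary subsequence with $nh\to\chi\in[1,2]$. Note that $\gamma=\int_0^1\kappa(\lambda_{Q(z)})\sqrt{Q'(z)}\,dz$. For a block $B$, define
$$P_B=\sup_{|u|\le K\sqrt h}\Big\{\frac1n\sum_{i:U_i\in B}\inf_{z\in B}\big[\Delta(X^i,Q(z))+u(z)\big]-\int_Bu\Big\}\ge0 .$$

**Lemma 8** For fixed $M$ and $K$, the function $z\mapsto\mathbb EP_{B(z)}/(Mh\sqrt h)$ is bounded and converges in measure to
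$$p\big(\chi M,K,\sqrt{Q'(z)/\chi}\,\lambda_{Q(z)}\big)/(\chi M).$$
The sum of $P_B$ over any deterministic family of blocks has variance $O(h/n)$.

*Proof.* Let $P'$ be $nP_B/\sqrt h$ with each rescaled slack replaced by $\Psi_i$. Then
$$-\sum_i\hat\beta(\theta_i)\le nP_B/\sqrt h-P'\le nh\int_0^M\hat\beta-\sum_i\inf\Psi_i,$$
where the sums run over $U_i\in B$. The first inequality uses $\hat\beta\ge0$. For the second, replace a rescaled function $u$ by $\min\{u+\hat\beta,K\}$.

By Proposition 7, both bounds tend to zero in probability, in measure in $z$. The number $N_B$ of points in $B$ is asymptotically Poisson with mean $\chi M$, and $P'$ is Lipschitz in each $\Psi_i$. Moreover, $0\le nP_B/\sqrt h\le K(N_B+2M)$. Rescaling time by $\chi$ gives the stated limit.

Changing one sample changes a sum of the $P_B$ by at most $2K\sqrt h/n$, which gives the variance bound. □

An optimal $u$ need not be of size $O(\sqrt h)$. However, (16) allows truncation at a height of order $M^{1/4}\sqrt h$, and the next lemma finds a scale $M$ at which this is enough. For a tile $T$ and $z\in T$, put
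$$\Gamma_T=\mathbb E[g_u\mid U\in T],\qquad e(z)=\mathbb E[\Delta(X,Q(z))\mid U\in T].$$
By (6) and (12),

$$u_T-u(z)\le\Gamma_T+e(z),\qquad\|e(U)\|_{3/2}\le C_{j_0}\sqrt h. \tag{22}$$

**Lemma 9** Fix $j_0$, $A<\infty$ and $\epsilon,\delta\in(0,1/4)$. There is a finite set $\mathcal M$ of powers of two, with arbitrarily large minimum, such that the following holds for all small $h$. For every $u$ with $\Gamma(u)\le A\sqrt h$, there are $M\in\mathcal M$ and constants $c_B$ for which, with $K=\epsilon M^{1/4}$,

$$|u_T-c_B|\le K\sqrt h/2,\qquad\Gamma_T\le K\sqrt h/16 \tag{23}$$

for all tiles $T\subset B$ except those in a set of total length at most $6\delta$.

*Proof.* We measure $u$, $g_u$, $e$ and slacks in units of $\sqrt h$. Let $\mathcal M=\{16^kM_1:0\le k<k_0\}$. The corresponding values of $K$ double, so $\sum_KK\,\mathbb P(g_u\ge K/16)\le32A$. Choose $M$ with

$$\mathbb P(g_u\ge K/16)\le32A/(k_0K). \tag{24}$$

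Call a tile *calm* if $\Gamma_T\le K/16$. The other tiles have total length at most $16A/K$. Call a block *divided* if it contains families $\mathcal A$ and $\mathcal A'$, each comprising at least a fraction $\delta$ of its tiles, such that every $T\in\mathcal A$ is calm and $u_T-u_{T'}\ge K/2$ for all $T\in\mathcal A$ and $T'\in\mathcal A'$.

In a divided block, let $E_B$ be the event that $U\in\bigcup\mathcal A$ and the average slack of $X$ over some $T'\in\mathcal A'$ is below $K/4$. By (6) and (22), on $E_B$ either $e(U)>K/16$ or $g_u\ge K/8$. Hence

$$\sum_{B\text{ divided}}\mathbb P(E_B)\le32A/(k_0K)+C_{j_0}K^{-3/2}. \tag{25}$$

We bound $\mathbb P(E_B\mid U\in B)$ from below in the limit model of Proposition 7. Choose $\bar a$ such that $\sqrt{Q'(z)}\sup|\sigma|\le\bar a$ outside a set of measure $\delta$. For every $\theta$, a subset of the rescaled $\bigcup\mathcal A'$ of measure at least $\delta M/4$ lies on one side of $\theta$, at distance at least $\delta M/4$.

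We use the decomposition of Williams (1974). A three-dimensional Bessel process started at $x$ has an infimum that is uniform on $(0,x)$. Given the infimum $y$, the time at which it is attained is distributed as the Brownian passage time from $x$ to $y$.

Apply this after time $\delta M/8$, on the event $R(\delta M/8)\in[\sqrt M,2\sqrt M]$. For $y\le K/(8\bar a)$ and large $M$, the passage density is at least $c_\delta/M$ on $[\delta M/8,M]$. So $\bar aR(\cdot-\theta)\le K/8$ somewhere in $\bigcup\mathcal A'$ with probability at least $c'K/\sqrt M$, where $c'>0$ depends on $\delta$ and $\bar a$. The probability that $\bar aR(\cdot-\theta)$ oscillates by $K/16$ on some tile is smaller than any power of $1/M$.

There are finitely many choices of $M$, $\mathcal A$ and $\mathcal A'$. Proposition 7 and the portmanteau theorem therefore give, for small $h$ and outside blocks of total length $2\delta$,
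$$\mathbb P(E_B\mid U\in B)\ge c''K/\sqrt M=c''\epsilon^2/K,$$
with $c''>0$ independent of $M_1$ and $k_0$. By (25), divided blocks have total length at most $3\delta$ once $k_0$ and $M_1$ are large.

Let $c_B$ be a median of the values $u_T$ for $T\subset B$. Suppose $B$ is not divided and at least three quarters of its tiles are calm. Then the calm tiles violating (23) make up at most a fraction $2\delta$ of $B$. In total, (23) fails on length at most $5\delta+80A/K\le6\delta$. □

*Proof of Theorem 2.* **Lower bound.** Fix $K$ and $\delta>0$. By Lemma 6, we can choose $L$ so that, for small $h$, the following event has probability at most $\delta$: some $t\in[\delta,1-\delta]$ satisfies $|t-\tau|>Lh$ and $\Delta(X,t)\le2K\sqrt h$. Take $M\ge2(L/\delta+1)/\delta$.

Select a block $B$ if $Q(B)\subset[\delta,1-\delta]$ and if $Q(z')-Q(z)\ge\delta(z'-z)$ for all $z,z'$ in the tripled block with $z'-z\ge h$. For almost every $z$ with $Q'(z)>\delta$ and $\delta<Q(z)<1-\delta$, the block $B(z)$ is eventually selected.

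On each selected block, let $u$ be nearly optimal for $P_B$. Elsewhere set $u=K\sqrt h$. Then $u^\Delta(X^i)$ equals the infimum over $B(U_i)$, unless some $z$ in a different selected block has slack at most $2K\sqrt h$. In that case, either $|Q(z)-Q(U_i)|>Lh$ or $U_i$ is within $(L/\delta+1)h$ of a block boundary. This has probability at most $2\delta$, and the loss is at most $2K\sqrt h$. The unselected blocks contribute $O(\sqrt{h/n})$ in $L^1$. Thus
$$D_n\ge\sum_{B\text{ selected}}P_B-\mathcal R_n,\qquad\mathbb E|\mathcal R_n|\le(4K\delta+o(1))\sqrt h .$$

Apply Lemma 8 and the inequality $p(M,K,\lambda)/M\ge\kappa_K(\lambda)$. Then let $\delta\to0$ and $K\to\infty$. By monotone convergence,

$$\mathbb E(\gamma'-\sqrt nD_n)_+\to0\quad\text{for every finite }\gamma'\le\gamma. \tag{26}$$

For Brownian motion and uniform $\nu$, we have $\gamma=\kappa^*$. So (26) and Theorem 1 show that $\kappa^*<\infty$. Lemma 5 then gives the stated bounds on $\kappa(\lambda_t)$, and $\gamma<\infty$.

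**Upper bound.** We show that, for every $w>0$,

$$\limsup_n\sqrt n\,\mathbb ED_n^{2w}\le\gamma. \tag{27}$$

Fix $j_0$ large enough for Lemma 4. If $\Gamma(u)>A\sqrt h$, then (15) gives
$$G_n(u)-2w\Gamma(u)\le\Big(\frac1n\sum_i\bar\Delta_i(T_i)-wA\sqrt h\Big)_++Z_n .$$
By (12), for large $A$ and $n$, the right side has mean at most $C\sqrt h/j_0$. Fix such an $A$.

If $\Gamma(u)\le A\sqrt h$, take $M$, $K$ and $c_B$ from Lemma 9. On each block, let $\bar u$ be $u-c_B$ truncated to $[-K\sqrt h,K\sqrt h]$, and let $\tilde u=u-\bar u$. Within a block, both $\bar u$ and $\tilde u$ are nondecreasing 1-Lipschitz functions of $u$. Define $\varepsilon_i$ by
$$u^\Delta(X^i)=\inf_{z\in B(U_i)}\big[\Delta(X^i,Q(z))+\bar u(z)\big]+\tilde u_{L_i}+\varepsilon_i .$$
Summation gives

$$G_n(u)\le\sum_BP_B+\int\tilde u\,(\varphi-1)+\frac1n\sum_i\varepsilon_i. \tag{28}$$

We bound the three terms in turn.

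For the first term, increase the factor $\sqrt{Q'/\chi}$ in Lemma 8 by $\epsilon$, and apply (16) with $K=\epsilon M^{1/4}$. Since $\mathcal M$ is finite and the variances are $o(h)$,
$$\limsup_n\,h^{-1/2}\,\mathbb E\max_{M\in\mathcal M}\sum_BP_B\le\gamma/\sqrt\chi+C\epsilon.$$

For the second term, sum over splits as in (14). If $2^j\le M$, then $O_{2^jh}(\tilde u)\le O_{2^jh}(u)$. If $2^j>M$, the contribution of $\bar u$ is at most $m_jK\sqrt h$. Hence
$$\int\tilde u\,(\varphi-1)\le\sum_{j>j_0}m_jO_{2^jh}(u)+C\sqrt h\,M^{-1/4}\log M .$$

For the third term, write $B=B(U_i)$. We have three bounds.

1. If $L_i\not\subset B$, then $\varepsilon_i\le\bar\Delta_i(L_i)+2K\sqrt h$, because $u^\Delta(X^i)\le\bar\Delta_i(L_i)+u_{L_i}$. This case has probability at most $Ce^{-c(\log M)^2}$.

2. If $L_i\subset B$, then $\varepsilon_i\le\bar\Delta_i(L_i)$. To see this, take $z\in B$ and $z'\in L_i$, and bound $u^\Delta(X^i)$ using whichever point has the smaller value of $u$. This gives
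$$u^\Delta(X^i)\le\Delta(X^i,Q(z))+\bar u(z)+\Delta(X^i,Q(z'))+\tilde u(z').$$
Now minimize over $z$ and average over $z'$.

3. Suppose that $L_i=T_i$, this tile satisfies (23), and $\bar\Delta_i(T_i)\le K\sqrt h/2$. Then $u^\Delta(X^i)-c_B\le K\sqrt h$, so the infimum in the definition of $\varepsilon_i$ is at least $u^\Delta(X^i)-c_B$. By (22), on $T_i$,
$$c_B-\tilde u\le(c_B-K\sqrt h-u)_+\le(e-K\sqrt h/4)_+ .$$
Thus $\varepsilon_i$ is at most the average of $(e-K\sqrt h/4)_+$ over $T_i$.

Lemma 4 bounds the terms $\bar\Delta_i(L_i)$ with $L_i\ne T_i$, together with $\sum_jm_jO_{2^jh}(u)$, by $Z_n+w\Gamma(u)$. By (12) and (22), the terms in the third bound, and those with $\bar\Delta_i(T_i)>K\sqrt h/2$, have total mean at most $C_{j_0}K^{-1/2}\sqrt h$.

It remains to treat the tiles violating (23). On each tile $T$, let $\Phi=(n|T|)^{-1}\sum_{U_i\in T}\bar\Delta_i(T)$. Hölder's inequality and (12) give $\mathbb E\int\Phi^{3/2}\le C_{j_0}h^{3/4}$. Whatever $u$ is, these tiles contribute at most $(6\delta)^{1/3}(\int\Phi^{3/2})^{2/3}$.

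The errors that depend on $M$ have a sum over $\mathcal M$ that vanishes as $\min\mathcal M\to\infty$. We conclude that
$$\limsup_n\,h^{-1/2}\,\mathbb ED_n^{2w}\le\gamma/\sqrt\chi+C\epsilon+C_{j_0}\delta^{1/3}+C/j_0 .$$
Let $\epsilon,\delta\to0$ and then $j_0\to\infty$. The subsequence was arbitrary, so (26) and (27) hold along the full sequence.

**Conclusion.** Given $N$, set $n=\lfloor N/(1+2w)\rfloor$ and $m=N-n\ge2wn$. Lemma 1, Theorem 1 and (27) give
$$\limsup_N\sqrt N\,\mathbb ED_N\le\gamma+C\sqrt w.$$
Let $w\to0$. Together with (26), this shows that $\sqrt nD_n\to\gamma$ in $L^1$. Now (4) gives (3), and the classical CLT gives the limit law of $V_n$.

Finally, apply (3) to each of the four batches. The expansion of $\sqrt n(\bar V_n-V)$ has the same linear term as (3), with constant $-2\gamma$. The constants therefore cancel in $\widehat V_n=2V_n-\bar V_n$. □

## 4 ADDITIONAL DISCUSSION AND EXTENSIONS

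The bias is large enough to matter. Let $X$ be standard Brownian motion and let $\nu$ be the arcsine law. We can take $\beta=0$, so $V=\sqrt{2/\pi}$ and $\operatorname{Var}\alpha(X)=1-2/\pi$. Here $\int\sqrt\rho>0.955$, and Theorem 2 shows that $\gamma$ exceeds $0.99$ asymptotic standard deviations. A nominal 95% normal interval around $V_n$, even with the exact asymptotic variance, therefore has limiting coverage below 84%.

The corrected estimator repairs this without any knowledge of $\rho$ or $\kappa$. Under Assumption 1, a Student interval formed from a fixed number of independent replications of $\widehat V_n$ is asymptotically exact for every $\nu\ne\delta_0$. For such $\nu$ the limiting variance is positive, since $\alpha$ is continuous and unbounded on the support of $\mu$.

Our results measure effort by the number of paths and assume that paths are simulated exactly on the support of $\nu$. Assumption 1 excludes geometric Brownian motion, payoffs whose volatility can vanish, and general multidimensional diffusions with state-dependent noise. We do not know whether the theorems extend to these models, and the exact value of $\kappa^*$ remains open.
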